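\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amsmath,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EO}{\mathsf{E}_\Omega}
\newcommand{\D}{\mathsf{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^\star}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
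\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}

\title{Randomly Initialized Mirror Descent for\\ Sparse Fourier Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mirror descent for crystallographic phase retrieval, where a $k$-sparse signal on a periodic grid of $n$ points must be found from the magnitudes of its discrete Fourier transform, without masks, reference signals or oversampling. The algorithm uses the hypentropy mirror map, a box constraint, and a square loss in which the origin peak of the autocorrelation is down-weighted. Its starting point does not depend on the data. We prove that a single run recovers a signal with random support and Gaussian entries, for $k$ up to $n^{1/2-\alpha}$ with any fixed $\alpha>0$, from $k^2\operatorname{polylog}(n)$ randomly chosen intensities. The number of iterations is polynomial, and under noise the error is within logarithmic factors of the Cram\'er--Rao bound for known support. To our knowledge, this is the first global convergence theorem for a descent method on this problem. The main obstacle is the choice of one among the translates and reflections of the signal. We handle it with a general inequality, which bounds the total negative curvature that randomly initialized mirror descent can meet on a quadratic objective.
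\end{abstract}

\section{Introduction}

First-order methods for phase retrieval are well understood when the sensing vectors are Gaussian. Gradient descent succeeds from a spectral start \cite{CLS15} and from a random one \cite{CCFM19}. Thresholded variants recover $k$-sparse signals from $\widetilde O(k^2)$ measurements \cite{CLM16}, and fewer suffice for suitably uneven signals \cite{XZW25}. Wu and Rebeschini \cite{WR20a} showed that the geometry of the algorithm can replace thresholding. Started from one coordinate of the support, hypentropy mirror descent on the unregularized square loss recovers signals without small non-zero entries from $\widetilde O(k^2)$ Gaussian measurements. Their work explains the behavior of Hadamard Wirtinger flow \cite{WR20b}, and it extends to noise and discrete time \cite{WR21}.

The experiments that motivate this theory measure Fourier intensities. In crystallography, the signal is a sparse arrangement of atoms in a periodic cell, and the data determine its periodic autocorrelation, called the Patterson function. Results for Gaussian measurements have not carried over to this setting \cite{ELB18}. Bendory and Edidin \cite{BE20} list provable algorithms and noisy data among the missing parts of its theory.

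Much of the rigorous work on the sparse Fourier problem concerns uniqueness and stability \cite{BE20,GR23,RCLV13,ZZ26}. The closest algorithmic result is due to Jaganathan, Oymak and Hassibi \cite{JOH17}, who combine a combinatorial search for the support with a semidefinite program. Given the full aperiodic autocorrelation, they recover random signals with $k\le n^{1/2-\alpha}$, and they prove robustness to noise for $k\le n^{1/4-\alpha}$. Their search starts from the extreme points of the support, which a periodic signal does not have. Among descent methods, GESPAR \cite{SBE14} has no recovery guarantee, and the projected gradient method of Huang and Dokmani\'c \cite{HD21} is known to converge locally.

\subsection{Our contributions}

We prove that hypentropy mirror descent solves the sparse Fourier problem globally. Our starting observation is that the side information used in \cite{WR20a} is free here. The signal is only defined up to translation, so \emph{every} coordinate belongs to the support of a solution. We therefore start from a small spike at an arbitrary position, with a small random perturbation.

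This leaves the main difficulty open. The spike belongs to $2k$ translated and reflected copies of the support, and mixtures of copies give rise to saddle points. We show that one run of the algorithm, without restarts or injected noise, selects a single copy and then fits all of its entries, including the small ones. For Gaussian entries, this holds in the sparsity range of the noiseless result of \cite{JOH17}, with periodic, subsampled and noisy data. Up to logarithms, the number of measurements is the same as in \cite{WR20a}.

The selection of a copy rests on Lemma \ref{lem:curv}, which may be useful elsewhere. Randomly initialized first-order methods avoid strict saddles in the limit \cite{LPPSJR19}, but they can need exponential time to do so \cite{DJLJPS17}. We show that, for quadratic objectives, the expected negative curvature accumulated by time $T$ grows only like $\log T$.

Several ingredients are classical. Removing the origin peak and superposing shifted Patterson functions are standard devices in crystallography \cite{B59}. The link between cliques and quadratic programs is due to Motzkin and Straus \cite{MS65}, and Bomze \cite{B97} combined a diagonal shift of that program with replicator dynamics. Time averages of these dynamics are studied in \cite{HSV09}, and monotone indefinite quadratic forms are used to bound Lyapunov exponents in \cite{W01}. The later stages of our proof follow the picture of incremental fitting developed in \cite{PF23,VKR19,WR20a,WR21}.

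\section{Preliminaries}

Vectors are written in boldface, scalar functions act on them entrywise, and $\e_g$ is a standard basis vector. Signals are indexed by $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, where $d$ is fixed and $n=|G|\to\infty$. ``With high probability'' means with probability $1-o(1)$.

\subsection{Mirror descent}

Given a strictly convex mirror map $\Phi$, mirror descent \cite{NY83} takes gradient steps in the dual variable $\bu=\nabla\Phi(\x)$. We use the hypentropy \cite{GHS20} with parameter $\beta>0$,
\[
\Phi(\x)=\sum_{g\in G}\Big(x_g\operatorname{arcsinh}(x_g/\beta)-\sqrt{x_g^2+\beta^2}\Big),
\]
for which $\x=\beta\sinh\bu$. As $\Phi$ is separable, the Bregman projection onto a cube clips each coordinate.

\subsection{Sparse Fourier phase retrieval}

For a character $\chi$ of $G$ and $\x\in\R^G$, let $\hat x(\chi)=\sum_gx_g\chi(g)$. Let $\Omega$ be a uniformly random set of $m$ characters; the case $m=n$ of complete data is allowed. We observe
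\[
Y(\chi)=|\hat x^\star(\chi)|^2+\nu(\chi),\qquad\chi\in\Omega,
\]
where the $\nu(\chi)$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma\ge0$. We write $\EO$ for the average over $\chi\in\Omega$. The signals $g\mapsto\pm x^\star_{g_0\pm g}$ produce the same data, and we call them \emph{equivalent} to $\xs$. The signal, the set $\Omega$ and the noise are independent.

\begin{assumption}\label{ass}
Fix $\alpha\in(0,1/10)$ and let $k\ge\log^{20}n$. The support of $\xs$ is a uniformly random $k$-subset of $G$. The non-zero entries are drawn i.i.d., independently of the support, and are then rescaled so that $\|\xs\|_\infty=1$. One of the following holds.
\begin{itemize}
\item[(G)] The entries are drawn from $\mathcal N(0,1)$, and $k\le n^{1/2-\alpha}$.
\item[(B)] The entries are drawn from a fixed bounded law that gives mass $O(t)$ to $[-t,t]$, and $k\le n^{1/6-\alpha}$.
\end{itemize}
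\end{assumption}

Case (B) includes binary signals and finitely many types of atoms.

\section{The algorithm}

Let $R_\x=|\hat x|^2-Y$ be the residual, and fix a small constant $\epsilon>0$. We minimize
\begin{equation}\label{eq:loss}
F(\x)=\frac14\EO\big[(R_\x-\EO R_\x)^2\big]+\frac\omega4(\EO R_\x)^2,
\end{equation}
where
\[
\omega=\frac{(1-\epsilon)\hat\theta^2}{\EO Y},\qquad
\hat\theta^2=\max_{g\in G}\big|\EO[(Y-\EO Y)\re\chi(g)]\big|.
\]
The choice $\omega=1$ would give the usual square loss, which has the same zeros. With complete data, \eqref{eq:loss} is the least-squares misfit of the Patterson function, with weight $\omega$ on the origin. The number $\hat\theta^2$ is the height of the largest other peak, so $\hat\theta$ estimates $\|\xs\|_\infty$.

For a dual point $\bu$, put
\[
\X=\beta\sinh\bu,\qquad Z=\sum_g\sqrt{X_g^2+\beta^2},\qquad \bv(\bu)=-\nabla F(\X)/Z .
\]
Let $\operatorname{clip}$ be the coordinatewise projection onto $\{\bu:\|\X\|_\infty\le2\hat\theta\}$. With step size $\eta$, the algorithm is
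\begin{equation}\label{eq:alg}
\bu(t)=\operatorname{clip}\big(\bu(\underline t)+(t-\underline t)\,\bv(\bu(\underline t))\big),\qquad \underline t\in\{0,\eta,2\eta,\dots\},\quad\underline t\le t\le\underline t+\eta .
\end{equation}
At multiples of $\eta$, this is projected mirror descent with step $\eta/Z$. The intermediate times are included for the analysis. The factor $1/Z$ prevents a slowdown near $\mathbf 0$. We initialize with
\begin{equation}\label{eq:init}
\bu(0)=(\log^2n)\,\e_0+\bm\xi,\qquad\bm\xi\sim\mathcal N(\mathbf 0,I_n),
\end{equation}
independently of the data. The perturbation is needed, because the iteration preserves the symmetry $u_g=u_{-g}$.

To explain the weight $\omega$, expand
\begin{equation}\label{eq:expand}
F(\x)=F(\mathbf 0)-\tfrac12\x^TP\x+F_4(\x),\qquad P_{gg'}=\EO\big[(Y-(1-\omega)\EO Y)\re\chi(g-g')\big].
\end{equation}
Here $F_4$ is a quartic form, non-negative for $\omega\ge0$, and $\operatorname{rank}P\le2m$. While $\X$ is small, the direction $\X/Z$ climbs the form $\x^TP\x$ on the $\ell_1$ ball. For $\omega=1$, the diagonal of $P$ exceeds all other entries, and the maximizers are single spikes. For $\omega=0$, the form has no curvature in the direction that exchanges mass between two incompatible positions. Our choice puts the diagonal just below the highest peaks. A stable configuration must then consist of positions whose pairwise differences are all high peaks.

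\section{Main result}

We first state the inequality that controls the saddle points. The iteration in it is mirror descent for $-\frac12\x^TP\x$, with the mirror map conjugate to $\psi$. Multiplicative weights on the simplex is one example.

\begin{lemma}\label{lem:curv}
Let $P$ be any symmetric $n\times n$ matrix with $r$ positive eigenvalues. Let $\psi\in C^2(\R^n)$ be convex, with $\|P\nabla\psi\|_2\le R$ and $\eta\|P\|\|\nabla^2\psi\|\le1$ everywhere. Define
\[
\Lambda(\bu)=\max\{\tr(PM):0\preceq M\preceq\nabla^2\psi(\bu)\}.
\]
If $\bu^0\sim\mathcal N(\bm\mu,I_n)$ and $\bu^{j+1}=\bu^j+\eta P\nabla\psi(\bu^j)$, then for every $N$,
\[
\E\sum_{j<N}\log\big(1+\eta\Lambda(\bu^j)\big)\le2r\log(1+\eta NR).
\]
\end{lemma}

The quantity $\Lambda$ is the sum of the positive eigenvalues of $P\nabla^2\psi$, that is, the total negative curvature of the objective in the mirror geometry. The lemma makes no assumption on the number or the degeneracy of the saddle points. It is proved in Appendix \ref{app:curv}.

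From now on, constants depend only on $d$, $\alpha$, $\epsilon$ and the law of the entries.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold and fix $0<\epsilon\le10^{-12}\alpha^3$. Suppose that
\[
(k^2+\sigma^2)\log^{26}n\le m\le n,\qquad L:=\log(1/\beta)\ge m\log^5n,\qquad0<\eta\le n^{-10}/L .
\]
Define
\[
\phi=\frac{\sigma\log^6n}{\sqrt m}+\beta^{1/8},\qquad T=L\min\Big\{k^2,\frac{\sqrt k\log^2n}{\phi}\Big\}.
\]
Then, with high probability, there is a signal $\x'$ equivalent to $\xs$ such that the algorithm \eqref{eq:alg}--\eqref{eq:init} satisfies
\[
\|\X(T)-\x'\|_2\le C\phi\qquad\text{and}\qquad\sum_{g:\,x'_g=0}|X_g(T)|\le n\beta^{3/10}.
\]
\end{theorem}

The proof is in Appendix \ref{app:main}.

\paragraph{Stages of convergence.}
In Stage (i), of length $o(L)$, the direction $\X/Z$ settles on the largest atoms of one equivalent signal $\x'$. In Stage (ii), the iterate grows to a macroscopic size. The dynamics superposes shifted Patterson functions during this stage, and at its end $\bu=L\x'+o(L)$ in every coordinate. In Stage (iii), the other large atoms enter in roughly decreasing order. In Stage (iv), the error halves each time the elapsed time doubles, up to constants, until it reaches $\phi$ or all atoms have entered. In the latter case, linear convergence takes over.

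\paragraph{Accuracy and cost.}
Without noise, the error $C\beta^{1/8}$ is reached in $\lceil k^2L/\eta\rceil$ iterations. For the largest admissible step, this is polynomial in $n$ and in the number of correct digits. With noise, suppose that the support were known. The Fisher information of the $k$ entries has trace at most $4km\,\EO|\hat x^\star|^2/\sigma^2\le8k^2m/\sigma^2$ with high probability. The Cram\'er--Rao bound on the mean squared error of an unbiased estimator is therefore at least $\sigma^2/(8m)$. Theorem \ref{thm} matches this up to logarithmic factors once $\beta$ is small enough. The values of $k$ and $\sigma$ enter only through the stopping time.

\begin{remark}[Scope]
The theorem is asymptotic, and its conditions on $\epsilon$, $\beta$ and $\eta$ are far from practical values. In particular, $\beta$ is exponentially small, although $\bu$ stays polynomially bounded. The origin weight, the normalized step and the box constraint are changes to the algorithm of \cite{WR20a}. The range in case (B) is smaller than in case (G), because coincidences among differences can then produce the highest peaks. We do not claim that either range is optimal, for descent methods or for other algorithms.
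\end{remark}

\section{Connection with replicator dynamics}\label{sec:rep}

Hypentropy mirror descent can be written as exponentiated gradient with positive and negative weights \cite{GHS20,WR20a}. We use a normalized version of this form. Call the elements $v=(g,\tau)$ of the group $G\times\{\pm1\}$ \emph{vertices}, and put $\e_v=\tau\e_g$. Define
\[
\psi(\bu)=\log\sum_ve^{\e_v^T\bu},\qquad p_v=e^{\e_v^T\bu-\psi(\bu)},\qquad Q_{vw}=1-\e_v^TP\e_w,\qquad q(\p)=\p^TQ\p .
\]
Then $\p$ is a probability vector, $Z=\frac\beta2e^{\psi}$, and $\X/Z=\nabla\psi=\sum_vp_v\e_v$. Along any path with $\dot\bu=P\nabla\psi(\bu)+\bd$, differentiation gives
\begin{align}
\tfrac{d}{dt}\log p_v&=q(\p)-(Q\p)_v+O(\|\bd\|_\infty),\label{eq:rep1}\\
\tfrac{d}{dt}\log Z&=1-q(\p)+O(\|\bd\|_\infty),\label{eq:rep2}\\
\tfrac{d}{dt}q(\p)&\le-\Var_\p(Q\p)+\|\bd\|_\infty^2.\label{eq:rep3}
\end{align}
Variances refer to a vertex $v$ drawn from $\p$. For \eqref{eq:rep3}, note that the derivative equals $-2\Var_\p(Q\p)+2\operatorname{Cov}_\p((Q\p)_v,\e_v^T\bd)$.

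For $\bd=\mathbf 0$, these are the replicator dynamics for a weighted clique problem, in which two vertices are joined when their difference is a high Patterson peak. We will see that the maximal cliques are the copies of the large atoms of $\xs$. Stage (i) thus amounts to showing that the dynamics finds a nearly optimal weighted clique in polynomial time.

\section{Conclusion}

We showed that one run of mirror descent, from a start that ignores the data, solves sparse Fourier phase retrieval with a nearly optimal error. Three questions remain open. The first is whether a polynomially small $\beta$ suffices, as it does for Gaussian measurements. The second is whether the box constraint can be removed. The third is whether binary signals can be treated up to the same sparsity as Gaussian ones.

\clearpage
\appendix
\noindent{\LARGE\textbf{Appendix}}
\medskip

Appendix \ref{app:curv} proves Lemma \ref{lem:curv}. Appendix \ref{app:supp} lists four supporting lemmas, from which Appendix \ref{app:main} derives Theorem \ref{thm}. Appendix \ref{app:proofs} proves these lemmas, using a sampling estimate from Appendix \ref{app:tech}. Throughout, $n$ is sufficiently large. All $o(1)$ terms are uniform over coordinates, vertices and times, on an event of high probability.

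\section{Proof of Lemma \ref{lem:curv}}\label{app:curv}

If $r=0$, then $\Lambda=0$. Otherwise, use the spectral decomposition to write $P=BJB^T$. Here $J=\operatorname{diag}(I_r,-I)$, and the columns of $B=(B_+,B_-)$ are orthogonal, rescaled eigenvectors for the positive and negative eigenvalues. Split $\bu^0=\bu'+\bm\xi_+$, where $\bm\xi_+$ is a standard Gaussian vector in the range of $B_+$, independent of $\bu'$. Condition on $\bu'$. Then $\bu^j=\bu'+B\bw^j$, where
\[
\bw^0=(\mathbf z,\mathbf 0),\quad B_+\mathbf z=\bm\xi_+,\qquad \bw^{j+1}=\bw^j+\eta J\nabla\varphi(\bw^j),\qquad\varphi(\bw)=\psi(\bu'+B\bw).
\]
Every Hessian $H$ of $\varphi$, and every average of such Hessians, satisfies $0\preceq\eta H\preceq I$. Hence
\begin{equation}\label{eq:mono}
(I+\eta JH)^TJ(I+\eta JH)=J+2\eta H+\eta^2HJH\succeq J+\eta H .
\end{equation}

\textbf{Step 1: Injectivity.}
The difference $\bm\Delta^j$ of two trajectories is multiplied at each step by a matrix $I+\eta JH$ of this kind. So $(\bm\Delta^j)^TJ\bm\Delta^j$ is non-decreasing. The map $\Psi$ that sends $\mathbf z$ to the first $r$ coordinates of $\bw^N$ therefore satisfies $\|\Psi(\mathbf z)-\Psi(\mathbf z')\|_2\ge\|\mathbf z-\mathbf z'\|_2$.

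\textbf{Step 2: Volume expansion.}
Let $W_j=\partial\bw^j/\partial\mathbf z$, $H_j=\nabla^2\varphi(\bw^j)$ and $\Gamma_j=W_j^TJW_j$. Then $\Gamma_0=I_r$, and \eqref{eq:mono} gives $\Gamma_{j+1}\succeq\Gamma_j+\eta W_j^TH_jW_j$. With $\Pi_j=W_j\Gamma_j^{-1}W_j^T\succeq0$, it follows that
\[
\det\Gamma_{j+1}\ge\big(1+\eta\tr(H_j\Pi_j)\big)\det\Gamma_j .
\]
We claim that $\Pi_j\succeq J$. The form $J$ is positive definite on the $r$-dimensional range of $W_j$, so it is non-positive on the $J$-orthogonal complement of this range. For any $\y$, the vector $\y-\Pi_jJ\y$ lies in that complement. This gives $\y^TJ\y\le\y^TJ\Pi_jJ\y$, and the claim follows from $J^2=I$. For $0\preceq M\preceq\nabla^2\psi(\bu^j)$, we obtain
\[
\tr(H_j\Pi_j)\ge\tr(B^TMB\,\Pi_j)\ge\tr(B^TMBJ)=\tr(PM).
\]
Since $(D\Psi)^TD\Psi\succeq\Gamma_N$, we conclude that $2\log|\det D\Psi|\ge\sum_{j<N}\log(1+\eta\Lambda(\bu^j))$.

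\textbf{Step 3: Entropy.}
The map $\bm\xi_+\mapsto\bm\zeta=B_+\Psi(\mathbf z)$ is linearly conjugate to $\Psi$. It is thus a diffeomorphism onto its image, with Jacobian determinant $\det D\Psi$. The displacement $\bm\zeta-\bm\xi_+$ is an orthogonal projection of $\bu^N-\bu^0$, so its norm is at most $\eta NR$. Let $h$ denote differential entropy on the range of $B_+$. Gaussian vectors maximize entropy for a given second moment, so
\[
\E\log|\det D\Psi|=h(\bm\zeta)-h(\bm\xi_+)\le\frac r2\log\frac{\E\|\bm\zeta\|_2^2}{r}\le r\log(1+\eta NR).
\]
Together with Step 2, this proves the lemma. \qed

\section{Supporting lemmas for Theorem \ref{thm}}\label{app:supp}

We assume the hypotheses of Theorem \ref{thm}. Enumerate the support $\cS=\{g_1,\dots,g_k\}$ so that the amplitudes $a_i=|x^\star_{g_i}|$ are non-increasing. Put
\[
A=\|\xs\|_2^2,\qquad\kappa=\frac\alpha{10},\qquad\gamma=\log^{-5}n,\qquad\zeta=\frac{\log^7n}{\sqrt m},\qquad b=\Big\lfloor\frac{n^{1-\alpha}}{k^2}\Big\rfloor .
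\]
Note that $\zeta k=o(\gamma)$, $b\ge n^\alpha-1$ and $\phi\le1$. The \emph{heavy} atoms are $\cH=\{i:a_i\ge1-2\kappa\}$. Split $\{1,\dots,k\}$ into consecutive \emph{blocks} of length $b$, the last possibly shorter. For $\x$ supported on $\cS$, let
\[
\|\x\|_\cB=\sum_{\text{blocks }I}\ \max_{i\in I}|x_{g_i}| .
\]
A \emph{collision at $g$} is a triple $(i,j,l)$ with $j\notin\{i,l\}$ and $g_i-g_j+g_l=g$.

\begin{lemma}\label{lem:signal}
There is a constant $M$ such that the following hold with high probability.
\begin{itemize}
\item[(a)] We have $a_J=1-o(1)$ for some $J\to\infty$, and
\[
a_{\lceil\sqrt k\rceil}\ge\tfrac12,\qquad a_k\ge k^{-5/4},\qquad A\ge k/\log^2n,\qquad|\cH|\le b .
\]
Moreover, $a_i\ge a_j+\alpha/3$ whenever $j>b$ and $i\le j/\sqrt b$.
\item[(b)] Every $g$ has at most $M$ representations $g_i-g_j$ with $i\ne j$, and at most $M$ representations $g_i+g_j$. For every block, at most $M$ collisions $(i,j,l)$ at $g$ have $l$ in that block.
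\item[(c)] The sum $g_i+g_j+g_l$ with $i,j,l\in\cH$ determines the multiset $\{i,j,l\}$.
\item[(d)] If $g\ne0$ has at least two representations $g_i-g_j$, then the sum of $a_ia_j$ over them is at most $1-4\kappa$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:grad}
The following hold with high probability.
\begin{itemize}
\item[(a)] We have $\hat\theta=1+o(1)$, $0<\omega\le2/A$ and $P_{gg}=1-\epsilon+o(1)$. For $g\ne g'$,
\[
P_{gg'}=\sum_{i,j:\ g_i-g_j=g-g'}x^\star_{g_i}x^\star_{g_j}+o(1).
\]
\item[(b)] Every $\x$ satisfies $\|\nabla F_4(\x)\|_\infty\le2\|\x\|_1(\|\x\|_2^2+\zeta\|\x\|_1^2)$.
\item[(c)] Every $\x$ supported on $\cS$ with $\|\x\|_\infty\le3$ satisfies
\[
\big\|\nabla F(\x)-\|\x\|_2^2\,\x+(\x^T\xs)\xs\big\|_\infty\le\min\big\{C\|\x\|_\cB+\gamma\|\x\|_1,\ \gamma\sqrt k\,(\|\x-\xs\|_2+\phi)\big\}.
\]
\end{itemize}
\end{lemma}

The conclusions of both lemmas remain true if $\xs$ is replaced by an equivalent signal. The next two lemmas assume these conclusions.

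Write the group of vertices additively, and let $\tilde g_i=(g_i,\operatorname{sign}x^\star_{g_i})$. Two vertices are \emph{adjacent} if their difference is $\tilde g_i-\tilde g_j$ for some $i\ne j$ in $\cH$. They are \emph{incompatible} if they are distinct and not adjacent. A \emph{copy} is a set $\{v+\tilde g_i:i\in\cH\}$ or $\{v-\tilde g_i:i\in\cH\}$, with its vertices labeled by $i$.

\begin{lemma}\label{lem:graph}
\begin{itemize}
\item[(a)] All entries of $Q$ lie in $[-o(1),2+o(1)]$, and $Q_{vv}=:\epsilon'=\epsilon+o(1)$. The entry of an incompatible pair is at least $\kappa$. The entry of two vertices of a copy with labels $i\ne j$ is $1-a_ia_j+o(1)$.
\item[(b)] A vertex outside a copy is adjacent to at most two of its vertices. Every edge lies in two copies $\cC,\cC'$ whose union contains all common neighbors of its endpoints. There are no edges between $\cC\setminus\cC'$ and $\cC'\setminus\cC$.
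\item[(c)] Let $\p$ be a probability vector that gives mass less than $1-4\delta$ to every pair of vertices. Let $\p(\cW)\ge1-\delta$, and suppose that for each $v\in\cW$, the vertices incompatible with $v$ have mass at most $\delta$. Then $\cW$ is contained in a copy.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:select}
Run \eqref{eq:alg}--\eqref{eq:init} without clipping and with $\bv$ replaced by $P\nabla\psi$. Let $T_1=m\log^4n$. With high probability over $\bm\xi$, we have $q(\p(T_1))=o(1)$.
\end{lemma}

\section{Proof of Theorem \ref{thm}}\label{app:main}

We work on the event where Lemmas \ref{lem:signal}--\ref{lem:select} hold and $\|\bm\xi\|_\infty\le\log n$.

We begin with some crude bounds on the box. There $Z\le4n$, and $\log Z$ and all $\log p_v$ are $2$-Lipschitz functions of $\bu$ in $\ell_\infty$. The tensor of the cubic map $\nabla F_4$ has entries bounded by $2$. Hence $\nabla F$ is $O(n^2)$-Lipschitz from $\ell_1$ to $\ell_\infty$, and $\|\nabla F\|_\infty=O(n^2Z)$. In $\ell_\infty$, the map $P\nabla\psi$ is $O(1)$-Lipschitz, and $\bv=P\nabla\psi-Z^2\nabla F_4(\nabla\psi)$ is $O(n^2)$-Lipschitz.

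Let $\bw(t)=Z(t)\,\bv(\bu(\underline t))$. The last Lipschitz bound gives
\begin{equation}\label{eq:disc}
\|\bw+\nabla F(\X)\|_\infty\le Cn^{-8}L^{-1}\|\nabla F(\X)\|_\infty .
\end{equation}
Call $g$ \emph{blocked} if $|X_g|=2\hat\theta$ and $X_gw_g\ge0$. For almost every $t$, we have $\dot u_g=0$ if $g$ is blocked, and $\dot u_g=w_g/Z$ otherwise. The chain rule and \eqref{eq:disc} yield
\begin{equation}\label{eq:energy}
\frac d{dt}F(\X)\le-\frac1{2Z}\sum_{g\text{ unblocked}}|X_g|w_g^2+\frac{\|\nabla F(\X)\|_\infty^2}{n^{15}L}.
\end{equation}

\subsection*{Stage (i): Selection of a copy}

For $t\le T_1=o(L)$, induction over the steps gives $\|\bv\|_\infty\le3$ and $Z\le\beta^{1/2}$. So no clipping occurs, and $\|\bv-P\nabla\psi\|_\infty\le4\beta$. By the discrete Gr\"onwall inequality, $\bu(T_1)$ is within $C\beta e^{CT_1}=o(1)$ in $\ell_\infty$ of the iterate in Lemma \ref{lem:select}. We may therefore choose $\delta_n\to0$, with $\delta_n\ge1/\log n$, such that $q(\p(T_1))\le\delta_n$ and all entries of $Q$ are at least $-\delta_n$.

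\subsection*{Stage (ii): Growth to a macroscopic size}

Let $Z_*=\delta_n^{-1/5}\to\infty$. Let $T_2$ be the first time after $T_1$ at which $Z=Z_*$ or $q(\p)=2\delta_n$. Since $q(\p)\ge\epsilon'\|\p\|_2^2-\delta_n$, we have $\|\p\|_2^2\le C\delta_n$ on $[T_1,T_2]$. Thus $\|\X\|_\infty\le Z\|\p\|_2=o(1)$, and no clipping occurs. By Lemma \ref{lem:grad}(b) and \eqref{eq:disc}, equations \eqref{eq:rep1}--\eqref{eq:rep3} hold with
\[
\|\bd\|_\infty\le CZ^2\delta_n+Cn^{-8}/L=o(1).
\]
So $\log Z$ grows at rate $1+o(1)$, and $\int_{T_1}^{T_2}\|\bd\|_\infty^2\,dt\le CZ_*^4\delta_n^2+n^{-8}=o(\delta_n)$. By \eqref{eq:rep3}, $q$ cannot reach $2\delta_n$. Hence $Z(T_2)=Z_*$. As $\log Z(T_1)=-L+o(L)$, we also get $T_2=(1+o(1))L$.

At each time in $[T_1,T_2]$, Markov's inequality and Lemma \ref{lem:graph}(a) show that Lemma \ref{lem:graph}(c) applies to $\cW=\{v:(Q\p)_v\le\sqrt{\delta_n}\}$, with $\delta=C\sqrt{\delta_n}$. So some copy has mass $1-o(1)$. Distinct copies share at most two vertices, and $\|\p\|_\infty=o(1)$. By continuity, the copy is the same at all these times. Replacing $\xs$ by an equivalent signal, we may assume that it is $\{\tilde g_i:i\in\cH\}$.

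Let $\y=\sum_{i\in\cH}p_{\tilde g_i}\e_{\tilde g_i}$, so that $\|\y-\X/Z\|_1=o(1)$. Lemma \ref{lem:graph}(a) gives $q(\p)=1-(\y^T\xs)^2+o(1)$, whence $\y^T\xs=1-o(1)$. Expand $(P\y)_g$ by Lemma \ref{lem:grad}(a) as a sum of terms $x^\star_{g_i}x^\star_{g_j}y_{g_l}$ with $i\ne j$ and $g_i-g_j+g_l=g$, plus $o(1)$. The terms with $j=l$ give $(\y^T\xs)x^\star_g+O(\|\y\|_\infty)$. The others are collisions with $l$ in the first block, and they give $O(M\|\y\|_\infty)$. So $\dot\bu=\xs+o(1)$ on $[T_1,T_2]$. Using also \eqref{eq:expand} and Lemma \ref{lem:grad}(b), we obtain
\begin{equation}\label{eq:T2}
\|\bu(T_2)-L\xs\|_\infty=o(L),\qquad F(\mathbf 0)-F(\X(T_2))=\big(\tfrac12+o(1)\big)Z_*^2 .
\end{equation}

\subsection*{Stage (iii): Entry of the large atoms}

To simplify notation, we change the sign of coordinate $g$ in all vectors whenever $x^\star_g<0$. Thus $\xs\ge0$. Define
\[
\rho=\X^T\xs,\qquad N=\|\X\|_2^2,\qquad\cE=\|\X-\xs\|_2+\phi,\qquad\br=\bw-\rho\xs+N\X .
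\]
We also use a new clock $s$ and the accumulated error $I$,
\[
s(t)=1+\frac1L\int_{T_2}^t\frac\rho Z\,dt',\qquad I(t)=\frac1L\int_{T_2}^t\frac{\|\br\|_\infty}Z\,dt' .
\]
Let $T_3$ be the minimum of $T$ and the first time at which $I=1/10$. Until the last step of the proof, all statements concern $t\in[T_2,T_3]$. Since $\rho\le Z$, we have $s\le1+T/L\le1+k^2$.

\textbf{Part (a): A priori bounds.}
By \eqref{eq:energy}, $F$ increases by at most $o(1)$ before time $T$. As $F_4\ge0$, we have $F(\mathbf 0)-F(\X)\le Z^2$. So \eqref{eq:T2} gives $Z\ge Z_*/2$.

The term $-NX_g$ in $w_g$ always pushes $u_g$ towards zero. As long as $\rho\ge0$, \eqref{eq:T2} therefore gives
\begin{equation}\label{eq:dual}
-L/5\le u_g\le(sx^\star_g+1/5)L .
\end{equation}
Consequently $\beta\cosh u_g\le\beta^{3/10}$ whenever $u_g<0$ or $x_g^\star\le1/(2s)$. Summing over $g$ gives $Z\le2s\rho+o(1)$. So $\rho$, which is positive at $T_2$, cannot reach zero, and
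\begin{equation}\label{eq:apriori}
\|\X_{\cS^c}\|_1\le n\beta^{3/10},\qquad Z_*/2\le Z\le3s\rho,\qquad N\le3Z\le9s\rho .
\end{equation}
Setting $\X_{\cS^c}$ to zero changes $F$ and $\nabla F$ by $O(n^4\beta^{3/10})=o(\phi^2)$. Hence Lemma \ref{lem:grad}(c) and \eqref{eq:disc} give
\begin{equation}\label{eq:r}
\|\br\|_\infty\le\min\big\{C\|\X_\cS\|_\cB+2\gamma Z,\ 2\gamma\sqrt k\,\cE\big\},\qquad\|\nabla F(\X)\|_\infty\le Ck\cE .
\end{equation}

In the new clock, $dI/ds=\|\br\|_\infty/\rho$, and an unblocked coordinate satisfies
\[
\frac1L\frac{du_g}{ds}=x_g^\star-\frac N\rho X_g+\frac{r_g}\rho .
\]
Let $s_1=\log^2n$. Suppose that $N/\rho\le18s_1$ and $\|\br\|_\infty/\rho\le x^\star_g/4$ on a clock interval starting at $s_0$. There $du_g/ds\ge Lx^\star_g/2$ whenever $X_g\le x^\star_g/(72s_1)$, and this level corresponds to a value $u_g\le L$. By \eqref{eq:dual},
\begin{equation}\label{eq:barrier}
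X_g\ge\frac{x_g^\star}{72s_1}\qquad\text{on the part of the interval where }s\ge s_0+3/x^\star_g .
\end{equation}

\textbf{Part (b): The error stays small until $s=2s_1$.}
Call $(i,j)$ \emph{separated} if $a_i\ge a_j+\alpha/3$. By \eqref{eq:T2}, $u_{g_i}>u_{g_j}$ at time $T_2$ for all separated pairs. Let $T'$ be the first time at which $t=T_3$, or $s=2s_1$, or $\rho=\sqrt{Z_*}$, or $u_{g_j}=u_{g_i}+1$ for a separated pair.

Up to time $T'$, separated pairs satisfy $|X_{g_j}|\le3X_{g_i}+O(\beta^{3/10})$. For $j>b$, each $i\le j/\sqrt b$ is separated from $j$ and has $a_i\ge\alpha/3$. The contribution of these $i$ to $\rho$ shows that $|X_{g_j}|\le C\rho\sqrt b/j$. Summing over the blocks gives $\|\X_\cS\|_\cB\le3+C\rho\log n/\sqrt b$. Hence, by \eqref{eq:apriori} and \eqref{eq:r},
\begin{equation}\label{eq:rsmall}
\|\br\|_\infty/\rho\le C/\rho+7\gamma s=o(1).
\end{equation}

We now exclude three of the four ways to stop. First, if $u_{g_j}>u_{g_i}$ for a separated pair, then $g_i$ is unblocked, and
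\[
Z(\dot u_{g_i}-\dot u_{g_j})\ge w_{g_i}-w_{g_j}\ge\rho\alpha/3-2\|\br\|_\infty>0 .
\]
So the order of separated pairs is preserved.

Second, $\rho\ge Z_*/42>\sqrt{Z_*}$ for $s\le7$, by \eqref{eq:apriori}. For $s\ge7$, apply \eqref{eq:barrier} with $s_0=1$ to the $\lceil\sqrt k\rceil$ largest atoms. This gives $\rho\ge\sqrt k/(300s_1)\ge(\log^8n)/300>\sqrt{Z_*}$. It also improves \eqref{eq:rsmall} to
\begin{equation}\label{eq:rsmall2}
\|\br\|_\infty/\rho\le15\gamma s_1\le1/s_1\qquad(7\le s\le2s_1).
\end{equation}

Third, $I(T')\le o(1)+30\gamma s_1^2=o(1)$. Moreover $dt/ds\le6s_1L$ and $T\ge L\sqrt k$, so $T'\le T_2+12s_1^2L=o(T)$. Thus $T'<T_3$. We conclude that $s(T')=2s_1$.

\subsection*{Stage (iv): Convergence}

\textbf{Part (a): A small error stays small.}
Let $\cF=F(\X)-F(\xs)+A\phi^2$. The vector $\|\x\|_2^2\x-(\x^T\xs)\xs$ is the gradient of $\frac14\|\x\x^T-\xs(\xs)^T\|_F^2$. Integrate the second bound of Lemma \ref{lem:grad}(c) from $\xs$ to $\X_\cS$. Since $\gamma k=o(A)$, this gives
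\[
\cF=\tfrac14\|\X\X^T-\xs(\xs)^T\|_F^2+A\phi^2+o(A\cE^2).
\]
In particular, $|\cF|\le Ck\cE^2$. If $\cE\le\sqrt A/10$, the Frobenius norm lies between $1.3$ and $2.1$ times $\sqrt A\|\X-\xs\|_2$, and so
\begin{equation}\label{eq:sandwich}
\tfrac14A\cE^2\le\cF\le\tfrac54A\cE^2 .
\end{equation}
In this region, \eqref{eq:energy} and \eqref{eq:r} show that $\cF$ grows by a factor of at most $1+o(1)$ before time $T$. By continuity,
\begin{equation}\label{eq:stay}
\cE(t)\le\sqrt A/100\quad\Longrightarrow\quad\cE(t')\le3\cE(t)\ \text{ for all }t'\in[t,T_3].
\end{equation}

\textbf{Part (b): Progress in one window.}
Let $s_0\ge s_1$, and suppose that throughout the clock interval $[s_0,2s_0]$,
\begin{equation}\label{eq:window}
\rho\ge1,\qquad N/\rho\le18s_1,\qquad\|\br\|_\infty/\rho\le1/s_0,\qquad\cE\le5s_1\sqrt k/s_0 .
\end{equation}
We claim that $\|\X-\xs\|_2\le C_1\sqrt k/s_0$ at some time in this interval, with an absolute constant $C_1$.

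Put $\ell=1/(12s_1s_0)$. By \eqref{eq:barrier}, on $[\frac32s_0,2s_0]$ every $g$ with $x^\star_g\ge6/s_0$ has $X_g\ge\ell$. Integrate \eqref{eq:energy} over this half of the window, using $|\cF|\le Ck\cE^2$, \eqref{eq:r} and $L\ge k^2\log^{31}n$. We find a time at which
\[
\sum_{g\text{ unblocked}}|X_g|(w_g/\rho)^2\le\frac{Ck^2s_1^2}{Ls_0^3}\le\frac\ell{s_0^2}.
\]
At this time let $\lambda=\rho/N$. Define $y_g=X_g/\lambda$ for unblocked $g$, and $y_g=x^\star_g+r_g/\rho$ for blocked $g$. In both cases $X_g=\min\{2\hat\theta,\lambda y_g\}$. We compare $\y$ with $\xs$.
\begin{itemize}
\item If $g$ is blocked, then $|y_g-x^\star_g|\le1/s_0$.
\item If $g$ is unblocked and $|X_g|\ge\ell$, then $|w_g|/\rho\le1/s_0$, so $|y_g-x_g^\star|\le2/s_0$.
\item If $|X_g|<\ell$, then $x_g^\star<6/s_0$ and $|y_g|\le2/s_0$.
\end{itemize}
Coordinates outside $\cS$ are negligible by \eqref{eq:apriori}. Hence $\|\y-\xs\|_2\le9\sqrt k/s_0=o(\sqrt A)$ and $\|\y\|_\infty\le1+o(1)$.

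If $\lambda\ge3/2$, then $|X_g|\ge\frac32|y_g|$ for all $g$. This would give $\lambda\le\sqrt A/\|\X\|_2<1$, a contradiction. So $\lambda<3/2$, and $\X=\lambda\y$. The definition of $\lambda$ now reads $\lambda^2=\y^T\xs/\|\y\|_2^2=1+O(\|\y-\xs\|_2/\sqrt A)$. The claim follows.

\textbf{Part (c): Induction over windows.}
Let $s_*=\min\{k^{9/5},\sqrt k/\phi\}$. Stage (iii) gives \eqref{eq:window} for $s_0=s_1$. Suppose that \eqref{eq:window} holds for some $s_0\le s_*$. Since $\phi\le\sqrt k/s_0$, Part (b) and \eqref{eq:stay} give
\[
\cE\le3(C_1+1)\sqrt k/s_0=o(\sqrt A)\qquad\text{for all }s\ge2s_0 .
\]
Then $\rho$ and $N$ are $(1+o(1))A$, and \eqref{eq:r} gives $\|\br\|_\infty/\rho\le3\gamma\sqrt k\,\cE/A=o(1/s_0)$. So \eqref{eq:window} holds for $2s_0$, up to time $T_3$. By induction,
\begin{equation}\label{eq:decay}
\cE\le C\sqrt k/\min\{s,s_*\}\qquad(s\ge2s_1).
\end{equation}

Next we show that
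\begin{equation}\label{eq:floor}
\cE\le C\phi\qquad(s\ge2s_*).
\end{equation}
This is immediate if $s_*=\sqrt k/\phi$. Otherwise, $\cE\le Ck^{-13/10}=o(a_k)$ for $s\ge s_*$. Then no coordinate is blocked, and $X_g\ge a_k/2$ on $\cS$. With $\h=\X-\xs$, we have
\[
\h^T(N\X-\rho\xs)=N\|\h\|_2^2+(\h^T\xs)^2+\|\h\|_2^2\,\h^T\xs\ge\tfrac12A\|\h\|_2^2 .
\]
Together with \eqref{eq:r}, this gives $\|\bw_\cS\|_2\ge A\cE/5$ as long as $\|\h\|_2\ge\phi$. By \eqref{eq:energy} and \eqref{eq:sandwich}, we then have $d\cF/ds\le-cLa_k\cF$. If this lasted throughout $[s_*,2s_*]$, then $\cF$ would fall below $A\beta$, because $a_ks_*\to\infty$. That contradicts $\cF\ge A\phi^2/4$. So $\|\h\|_2\le\phi$ at some time in this interval, and \eqref{eq:stay} gives \eqref{eq:floor}.

\textbf{Part (d): End of the proof.}
By \eqref{eq:decay} and \eqref{eq:floor}, $\cE\le C(\sqrt k/s+\phi)$ for $s\ge2s_1$. Since $\phi T/L\le\sqrt k\log^2n$,
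\[
I(T_3)\le o(1)+\frac{C\gamma\sqrt k}A\int_1^{1+T/L}\Big(\frac{\sqrt k}s+\phi\Big)ds\le o(1)+C\gamma\log^4n=o(1).
\]
Hence $T_3=T$. After time $T'=o(T)$, we have $Z\le2\sqrt{kA}$ and $\rho\ge A/2$, so $ds/dt\ge1/(4L\log n)$. Since $T/L\ge s_*\log^2n$, it follows that $s(T)\ge2s_*$. The theorem now follows from \eqref{eq:floor} and \eqref{eq:apriori}. \qed

\section{Proof of supporting lemmas}\label{app:proofs}

Since $k^2=o(n)$, we may take the positions $g_i$ to be independent and uniform. They are then distinct with high probability.

\begin{proof}[Proof of Lemma \ref{lem:signal}]
Let $z_1,\dots,z_k$ be the entries before sorting and rescaling.

(a) In both cases, with high probability, $\min_i|z_i|\ge k^{-9/8}$ and $\sum_iz_i^2$ is of order $k$. In case (B) we have $b\ge k$. Also, for every fixed $\delta>0$, a positive fraction of the $|z_i|$ exceed $1-\delta$ times their essential supremum. This gives all the claims.

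In case (G), the number of $i$ with $z_i^2\ge2\theta\log k$ is binomial with mean $k^{1-\theta+o(1)}$, for each fixed $\theta>0$. Thus $\max_iz_i^2=(2+o(1))\log k$, and
\[
a_j^2=1-\log j/\log k+o(1)\quad\text{uniformly in }j .
\]
This gives $|\cH|\le k^{4\kappa+o(1)}\le n^{3\kappa}\le b$. For $j/i\ge\sqrt b\ge k^\alpha/2$, it gives $a_i^2-a_j^2\ge\alpha-o(1)$. The remaining claims follow directly.

(b) We count disjoint solutions, as in \cite{ET90}. A pair of distinct indices, or a triple with $j\notin\{i,l\}$, solves its equation with probability $1/n$. Fix $g$ and a block, and let $r=\lceil2/\alpha\rceil$. For each of the three equations, the probability of $r$ solutions with disjoint index sets is at most $(bk^2/n)^r\le n^{-2}$. A union bound excludes this for all $g$ and all blocks. So all solutions of a given equation meet a set of at most $3r$ indices.

An index lies in at most two solutions of a pair equation, and $2g_i=g$ has at most $2^d$ solutions. This bounds the numbers of pairs. Fixing one index of a collision leaves a pair equation, which bounds the number of collisions.

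(c) A non-trivial relation between two sums of three positions has a non-zero coefficient of modulus at most $3$. So it holds with probability at most $3^d/n$. In case (G), $|\cH|^6=o(n)$, and a union bound applies. In case (B), $k^6=o(n)$, so the property holds for the whole support.

(d) In case (B), the last observation shows that no $g\ne0$ has two representations. In case (G), regard the $r\le M$ representations of $g$ as directed edges on the indices. They form disjoint paths and cycles. A cycle forces some $g_i-g_j$ to have order at most $M$, which has probability $O(k^2/n)$. For a fixed union of paths, the $r$ differences are independent and uniform, so they coincide with probability $n^{1-r}$.

A violation of (d) requires $\sum|z_iz_j|\ge2(1-5\kappa)\log k$, where the sum runs over the edges. If the edges are disjoint, the sum of $z_i^2$ over their $2r$ endpoints is then at least $4(1-5\kappa)\log k$. Otherwise, there are at most $2r-1$ endpoints, and this sum is at least $2(1-5\kappa)\log k$. By the chi-squared tail bound, the probability of a violation is at most
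\[
o(1)+C\sum_{r=2}^Mn^{1-r}\big(k^{2r}k^{-2+10\kappa}+k^{2r-1}k^{-1+5\kappa}\big)k^{o(1)}\le o(1)+n^{-2\alpha}k^{\alpha+o(1)}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
Let $\D$ denote $\EO$ minus the average over all characters. We assume the conclusions of Lemmas \ref{lem:signal} and \ref{lem:sample}. Put $\ell_g=\re(\overline{\hat x}\,\chi(g))$, so that
\[
\nabla F(\x)_g=\EO[R_\x\ell_g]-(1-\omega)\,\EO R_\x\,\EO\ell_g .
\]

(a) With high probability, $\max_g|\EO[\nu\chi(g)]|\le C\sigma\sqrt{\log n/m}=o(\gamma)$. By Lemma \ref{lem:sample} and $\zeta A=o(1)$, the average $\EO[Y\re\chi(g)]$ equals the autocorrelation of $\xs$ at $g$ up to $o(1)$. In particular, $\EO Y=A+o(1)$. For $g\ne0$, we also have $\EO Y\cdot\EO\chi(g)=o(1)$. By Lemma \ref{lem:signal}(a) and (d), the largest modulus of the autocorrelation away from the origin is $1-o(1)$. The claims follow from the definitions of $\hat\theta$, $\omega$ and $P$.

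(b) We have $|\ell_g|\le\|\x\|_1$, so $|\nabla F_4(\x)_g|\le2\|\x\|_1\EO|\hat x|^2$. Expanding $|\hat x|^2$ gives $\EO|\hat x|^2\le\|\x\|_2^2+\zeta\|\x\|_1^2$.

(c) Let $\h=\x-\xs$. We bound three contributions.

\textbf{Step 1: Noise.}
The noise contributes $-\EO[\nu\ell_g]+(1-\omega)\EO\nu\,\EO\ell_g$, which is linear in $\x$. By the bound in (a), it is $o(\gamma)\|\x\|_1$ for every $\x$. For $\x=\xs$, the variables $\EO[\nu\ell_g]$ and $\EO\nu\,\EO\ell_g$ are conditionally Gaussian, with variance at most $2\sigma^2A/m$. With high probability they are $O(\sigma\sqrt{k\log n/m})=o(\gamma\sqrt k\phi)$ for all $g$. By linearity, the contribution is also $o(\gamma\sqrt k)(\|\h\|_2+\phi)$.

\textbf{Step 2: Sampling.}
Let $f$ be the loss for complete noiseless data, with the same $\omega$, and let $R=|\hat x|^2-|\hat x^\star|^2$. The noiseless part of $\nabla F(\x)_g-\nabla f(\x)_g$ is
\begin{equation}\label{eq:sampling}
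\D[R\ell_g]-(1-\omega)\big(\EO R\cdot\D\ell_g+x_g\D R\big).
\end{equation}
Lemma \ref{lem:sample} gives $|\D\ell_g|\le\zeta\|\x\|_1$, and
\[
|\D[R\ell_g]|\le\zeta\sqrt k\|\x\|_2^3+\zeta A\|\x\|_1,\qquad|\D R|\le\zeta\sqrt k\|\x\|_2^2+\zeta A,\qquad|\EO R|\le Ck .
\]
As $\|\x\|_2^2\le3\|\x\|_1\le9k$, the quantity \eqref{eq:sampling} is $O(\zeta k\|\x\|_1)=o(\gamma)\|\x\|_1$. Alternatively, write $R=\re\big(\hat h\,\overline{(\hat x+\hat x^\star)}\big)$. The same lemma then gives
\[
|\D[R\ell_g]|\le C\zeta k^{3/2}\|\h\|_2,\qquad|\D R|\le C\zeta k\|\h\|_2,\qquad|\EO R|\le C\sqrt k\|\h\|_2 .
\]
So \eqref{eq:sampling} is also $o(\gamma\sqrt k)\|\h\|_2$.

\textbf{Step 3: Collisions.}
By orthogonality of the characters,
\[
\nabla f(\x)_g=\omega(\|\x\|_2^2-A)x_g+\sum_{i\ne j,\ g_i-g_j+g_l=g}(x_{g_i}x_{g_j}-x^\star_{g_i}x^\star_{g_j})x_{g_l}.
\]
The terms with $j=l$ sum to $\|\x\|_2^2x_g-(\x^T\xs)x^\star_g-(x_g^2-(x_g^\star)^2)x_g$. The last piece of this expression and the term with $\omega$ are both $O(\|\x\|_\infty)+o(\gamma)\|\x\|_1$, and both are $O(\|\h\|_2)$.

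The remaining terms are collisions at $g$. By Lemma \ref{lem:signal}(b), their sum is at most $10M\|\x\|_\cB$ in modulus. Each of them is also at most $9(|h_{g_i}|+|h_{g_j}|)$. There are at most $M\lceil k/b\rceil$ of them, and each index occurs at most $M$ times in each position. By Cauchy--Schwarz, their sum is $O(\lceil k/b\rceil^{1/2}\|\h\|_2)=o(\gamma\sqrt k)\|\h\|_2$. Adding the three contributions proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
(a) Heavy pairs have $a_ia_j>1-4\kappa$. By Lemma \ref{lem:signal}(d), their differences have a unique representation. At every other $g\ne0$, the autocorrelation has modulus at most $1-2\kappa$. The claims now follow from Lemma \ref{lem:grad}(a). Note that a zero or heavy difference with the wrong sign gives $Q_{vw}\ge1$.

(b) By symmetry, let $\cC=\{\tilde g_i:i\in\cH\}$. If $v\notin\cC$ is adjacent to $\tilde g_l$, then $v=\tilde g_i-\tilde g_j+\tilde g_l$ with $j\notin\{i,l\}$. A second such representation gives $g_i+g_l+g_{j'}=g_{i'}+g_{l'}+g_j$. By Lemma \ref{lem:signal}(c), $j=j'$ and $\{i,l\}=\{i',l'\}$. So the only neighbors of $v$ in $\cC$ are $\tilde g_i$ and $\tilde g_l$.

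This also shows that a common neighbor of $\tilde g_i$ and $\tilde g_l$ outside $\cC$ lies in the copy $\cC'=\tilde g_i+\tilde g_l-\cC$. A vertex of $\cC'\setminus\cC$ is adjacent to $\tilde g_i$ and $\tilde g_l$, and hence to no other vertex of $\cC$.

(c) Choose $v_1\in\cW$, then a neighbor $v_2\in\cW$, and then a common neighbor $v_3\in\cW$. At each step the admissible vertices have mass greater than $1-3\delta-(1-4\delta)>0$. By (b), this triangle lies in a copy $\cC$, and every vertex outside $\cC$ is incompatible with one of its corners. So $\p(\cC)\ge1-3\delta$. By (b) again, a vertex outside $\cC$ is incompatible with a set of mass greater than $1-3\delta-(1-4\delta)=\delta$. It is therefore not in $\cW$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Equations \eqref{eq:rep1} and \eqref{eq:rep3} hold with $\|\bd\|_\infty=O(\eta)$, and $\eta T_1=o(1)$. On $[0,T_1]$, the function $q(\p(t))$ is thus non-increasing up to $o(1)$, and
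\begin{equation}\label{eq:integrated}
\int_0^{T_1}\Var_\p(Q\p)\,dt\le3,\qquad\int_0^t(Q\p)_v\,dt'=\int_0^tq(\p)\,dt'-\log\frac{p_v(t)}{p_v(0)}+o(1).
\end{equation}
We may assume $\|\bm\xi\|_\infty\le\log n$. Then $\log(1/p_v(0))=O(\log^2n)$ for all $v$.

\textbf{Step 1: Leaving the spike.}
Let $v_0=(0,+1)$, and let $t_0$ be the first time at which $p_{v_0}=1-\epsilon/100$. Until then, $|(Q\p)_v-Q_{vv_0}|\le3\epsilon/100$ for all $v$. The vertex $v^*=v_0+\tilde g_1-\tilde g_2$ has $Q_{v^*v_0}=o(1)$. So $\log(p_{v^*}/p_{v_0})$ grows at rate at least $\epsilon/2$, and $t_0=O(\log^2n)$. All log-ratios move at speed at most $3$, so $t_0\ge\frac14\log^2n$.

If $v\ne v_0$ and $Q_{vv_0}\ge\epsilon/2$, then $p_v(t_0)/p_{v^*}(t_0)\le n^2e^{-\epsilon t_0/4}$. These vertices have total mass $o(1)$ at time $t_0$. With $\mu=\epsilon/100$, we get
\begin{equation}\label{eq:leave}
q(\p(t_0))\le(1-\mu)^2\epsilon+\mu(1-\mu)\epsilon+2\mu^2+o(1)\le\epsilon-\epsilon^2/200 .
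\end{equation}

\textbf{Step 2: A time average is nearly an equilibrium.}
Let $K=\lfloor\sqrt{\log\log n}\rfloor$. The times $K^jm\log^3n$, $0\le j\le K$, lie in $[t_0,T_1]$. So for one of them with $j\ge1$, say $t_*$, the function $q$ decreases by $o(1)$ on $[t_*/K,t_*]$. Put
\[
q_*=q(\p(t_*))\le\epsilon-\epsilon^2/300,\qquad\bar\p=\frac1{t_*}\int_0^{t_*}\p\,dt .
\]
It suffices to show that $q_*=o(1)$.

By \eqref{eq:integrated}, $(Q\bar\p)_v\ge q_*-o(1)$ for all $v$. Next, average the identity in \eqref{eq:integrated} over $v\sim\p(t)$. The logarithmic term becomes a relative entropy, which is non-negative. By the symmetry of $Q$,
\[
q(\bar\p)=\frac2{t_*^2}\int_0^{t_*}\!\!\int_0^t\p(t)^TQ\p(t')\,dt'dt\le\frac2{t_*^2}\int_0^{t_*}\!\!\int_0^tq(\p(t'))\,dt'dt+o(1)=q_*+o(1).
\]
The two bounds together give
\begin{equation}\label{eq:nash}
\min_v(Q\bar\p)_v\ge q_*-o(1),\qquad\sum_v\bar p_v\big|(Q\bar\p)_v-q_*\big|=o(1).
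\end{equation}

\textbf{Step 3: At most times the iterate is nearly a clique.}
We have $\nabla^2\psi=\frac12\sum_{v,w}p_vp_w(\e_v-\e_w)(\e_v-\e_w)^T$ and $(\e_v-\e_w)^TP(\e_v-\e_w)=2(Q_{vw}-\epsilon')$. Keeping only the pairs with $Q_{vw}>\epsilon'$ gives an admissible matrix in the definition of $\Lambda$. Hence
\[
\Lambda(\bu)\ge\Lambda_0(\p):=\sum_{v,w}p_vp_w(Q_{vw}-\epsilon')_+ .
\]
Apply Lemma \ref{lem:curv} conditionally on the data, with $r\le2m$, $\|P\|\le2n$, $\|\nabla^2\psi\|\le1$ and $R=2\sqrt n$. The function $\Lambda_0$ is at most $3$ and changes by $O(\eta)$ within a step. So $\E\int_0^{T_1}\Lambda_0\,dt=O(m\log n)$. With high probability, the integral is at most $m\log^2n=o(t_*)$.

It follows that all but a fraction $o(1)$ of the times in $[0,t_*]$ are \emph{good}, in the sense that
\[
q(\p)=q_*+o(1),\qquad\Var_\p(Q\p)=o(1),\qquad\Lambda_0(\p)=o(1).
\]
At a good time, every vertex with $p_v\ge1/3$ has $(Q\p)_v=q_*+o(1)$. The matrix $D_{vw}=\epsilon'-Q_{vw}$ has zero diagonal, so for such a vertex
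\[
\epsilon'-q_*+o(1)=\p^TD\p=2p_v(D\p)_v+\sum_{w,w'\ne v}p_wp_{w'}D_{ww'}\ge2p_v(\epsilon'-q_*)-o(1).
\]
By \eqref{eq:leave}, $\epsilon'-q_*$ is bounded away from zero. So $\|\p\|_\infty\le\frac12+o(1)$ at good times, and hence $\|\bar\p\|_\infty\le\frac12+o(1)$.

\textbf{Step 4: The time average lies mostly on one copy.}
Let $\cW=\{v:(Q\bar\p)_v\le\epsilon\}$ and $\delta=2\epsilon/\kappa$. By \eqref{eq:nash}, $\bar\p(\cW)=1-o(1)$. For each $v\in\cW$, the vertices incompatible with $v$ have $\bar\p$-mass at most $\delta$.

\emph{Case 1: Every pair of vertices has $\bar\p$-mass less than $1-4\delta$.} By Lemma \ref{lem:graph}(c), some copy has mass $1-o(1)$.

\emph{Case 2: Some pair $\{v_1,v_2\}$ has $\bar\p$-mass at least $1-4\delta$.} Each of the two vertices then has mass at least $\frac12-4\delta-o(1)$, and so lies in $\cW$. For $w\in\cW$, it follows that $|Q_{v_1w}|,|Q_{v_2w}|\le3\epsilon<\kappa$. Thus $v_1v_2$ is an edge, and $\cW\subseteq\cC\cup\cC'$ for the two copies through it. We show that $\bar\p$ cannot have much mass on both $\cC\setminus\cC'$ and $\cC'\setminus\cC$.

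By Markov's inequality, there is a good time $t$ at which $\{v_1,v_2\}$ has mass at least $1-5\delta$. Let $\p^\circ$ be uniform on $\{v_1,v_2\}$, and put $\h=\p(t)-\p^\circ$ and $\bar\h=\bar\p-\p^\circ$. Then $\|\h\|_1\le10\delta+o(1)$ and $\|\bar\h\|_1\le8\delta+o(1)$. For both $\p=\p(t)$ and $\p=\bar\p$, the numbers $q(\p)$, $(Q\p)_{v_1}$ and $(Q\p)_{v_2}$ are $q_*+o(1)$. Hence both $\h^TQ\h$ and $\bar\h^TQ\bar\h$ equal $q(\p^\circ)-q_*+o(1)$.

Since $|h_v|\le p_v(t)$ for all $v$, and $\Lambda_0(\p(t))=o(1)$,
\[
\h^TQ\h\le\epsilon\|\h\|_1^2+o(1)\le100\epsilon\delta^2+o(1).
\]
In $\bar\h^TQ\bar\h$, the terms involving $v_1$ or $v_2$ contribute at least $-3\epsilon\|\bar\h\|_1^2-o(1)$. Elsewhere $\bar h_v=\bar p_v\ge0$. By Lemma \ref{lem:graph}(a) and (b),
\[
\bar\h^TQ\bar\h\ge2\kappa\,\bar\p(\cC\setminus\cC')\,\bar\p(\cC'\setminus\cC)-192\epsilon\delta^2-o(1).
\]
The product of the two masses is therefore at most $75\delta^3$, and one of them is at most $9\delta^{3/2}$. As $\epsilon\le10^{-9}\kappa^3$, one of the two copies has mass at least $1-\epsilon/1000$.

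\textbf{Step 5: The value is nearly optimal.}
Let $\cC$ be the copy found in Step 4, and let $\mu\le\epsilon/1000$ be the $\bar\p$-mass outside it. Write $\bar p_i$ for the mass of its vertex with label $i$. Put
\[
\Delta=1-\sum_{i\in\cH}a_i\bar p_i\le2\kappa+\mu\le\tfrac12,\qquad\pi=\|\bar\p\|_\infty,\qquad\Sigma=\sum_{i\in\cH}\bar p_i^2 .
\]
One of the $J$ largest atoms has $\bar p_i\le1/J$. Evaluating the first bound of \eqref{eq:nash} at its vertex gives
\begin{equation}\label{eq:upper}
q_*\le\Delta+\mu+o(1).
\end{equation}
On the other hand, $\sum_i(1-a_i^2)\bar p_i^2\le2\pi\Delta$. So Lemma \ref{lem:graph}(a) gives
\begin{equation}\label{eq:lower}
q_*=q(\bar\p)+o(1)\ge1-(1-\Delta)^2-2\pi\Delta+\epsilon\Sigma-2\mu-o(1).
\end{equation}
Since $q_*\le\epsilon$ and $\pi\le\frac12+o(1)$, this implies $\Delta\le3\epsilon$. Combining \eqref{eq:upper} and \eqref{eq:lower}, we get
\begin{equation}\label{eq:final}
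(1-2\pi-\Delta)\Delta+\epsilon\Sigma\le3\mu+o(1).
\end{equation}
Hence $\Sigma\le9\epsilon+0.003+o(1)\le0.01$, and so $\pi\le0.1$. This rules out Case 2. We are therefore in Case 1, where $\mu=o(1)$. Now \eqref{eq:final} gives $\Delta=o(1)$, and \eqref{eq:upper} gives $q_*=o(1)$.
\end{proof}

\section{Technical lemmas}\label{app:tech}

We use two published results. The first is Hoeffding's inequality for sampling without replacement \cite[Theorems 2 and 4]{H63}: if $|\varphi|\le B$ on the characters, then $|\D\varphi|>t$ with probability at most $4\exp(-mt^2/(4B^2))$. The second is a consequence of the restricted isometry property of random partial Fourier matrices.

\begin{theorem}[{\cite[Theorem 12.31]{FR13}}]\label{thm:rip}
There is an absolute constant $C_0$ with the following property. Let $g_1,\dots,g_k$ be independent and uniform in $G$, and let $k\ge C_0r\log^4n$. With probability at least $1-n^{-\log^3n}$, every submatrix of $(\chi(g_i))_{i,\chi}$ formed by at most $r$ columns has squared operator norm at most $3k/2$.
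\end{theorem}

\begin{lemma}\label{lem:sample}
With high probability, the following hold for all $g\in G$. First, $|\D[\chi(g)]|\le\zeta$ and $|\D[|\hat x^\star|^2\chi(g)]|\le\zeta A$. Second, for $p\in\{2,3\}$ and all real vectors $\y_1,\dots,\y_p$ supported on $\cS$,
\[
\Big|\D\Big[\chi(g)\prod_{l=1}^p\hat y_l\Big]\Big|\le\zeta\sqrt k\prod_{l=1}^p\|\y_l\|_2 .
\]
The same bound holds if any of the factors $\hat y_l$ are conjugated.
\end{lemma}

\begin{proof}
Condition on the signal, and assume the event of Theorem \ref{thm:rip} for $r=\lfloor k/(C_0\log^4n)\rfloor$. Put $\tau^2=2k/r=O(\log^4n)$. For a unit vector $\y$ supported on $\cS$, fewer than $r$ characters have $|\hat y|>\tau$. The sum of $|\hat y|^2$ over these characters is thus at most $2k$. Also, $|\hat y|\le\sqrt k$ everywhere.

Take all $\y_l$ to be unit vectors, and replace each $\hat y_l$ by its projection onto the disc of radius $\tau$. This changes the product only where $\max_l|\hat y_l|>\tau$, and there by at most $\max_l|\hat y_l|^p$. So its $\D$-value changes by $O(k^{p/2}/m)=O(\sqrt{k/m})$, since $m\ge k^2$.

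The truncated product is bounded by $\tau^3$ and is $\tau^2\sqrt k$-Lipschitz in each $\y_l$. The unit sphere of $\R^\cS$ has an $n^{-2}$-net of size at most $(3n^2)^k$. Apply Hoeffding's inequality with a union bound over the nets, the conjugations and $g$. With high probability, the deviation is uniformly $O(\tau^3\sqrt{k\log n/m})=o(\zeta\sqrt k)$. This proves the second claim.

For the fixed vector $\xs/\sqrt A$, no net is needed, and the same argument gives the deviation $O(\tau^2\sqrt{\log n/m}+k/m)=o(\zeta)$. The bound on $\D[\chi(g)]$ is a direct application of Hoeffding's inequality.
\end{proof}

\end{document}
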